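# A Multiscale Flow Matching Block Learns Multigrid for Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching often solves PDEs more accurately than regression, although a well-posed problem has only one solution. FlowPDE explains this by viewing classical solvers as flows. The converse remains: does training on the straight-line loss produce a solver? We prove that it does for an idealized multiscale block on a uniform grid with $n$ nodes. The block modulates the state by the PDE coefficients, pools it over windows of a random scale, and applies a conditioned affine map in each window. It receives no residual and no solver trajectory. For any square-integrable distribution of uniformly well-posed linear first-order elliptic systems, Euler sampling with a loss minimizer is a randomized multigrid method. It reaches root-mean-square error $\varepsilon$ in $O(\log n\log(1/\varepsilon))$ steps and $O(n\log(1/\varepsilon))$ expected work, even for rough or indefinite problems. For a fixed operator with Gaussian forcing, $O(\log n)$ training pairs suffice for all accuracies, whereas one-pass regression from the same windows can have a constant error floor. With an added pointwise layer and nondegenerate data, the minimizer also converges globally for periodic quasilinear equations with a strongly monotone Lipschitz flux.

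## 1. Introduction

Elliptic partial differential equations (PDEs) describe steady flow, conduction and elastic equilibrium. The benchmark for solving them is multigrid (Brandt, 1977), which gains each digit of accuracy at a cost proportional to the number of unknowns. Neural operators replace this iteration by one learned map from the problem to its solution, so their accuracy is limited by what one forward pass can represent.

Generative models bring iteration back. FlowPDE (Li et al., 2026) trains neural operators by Flow Matching (Lipman et al., 2023) and reports large gains over regression. To justify the method, its authors rewrite energy-descending solvers as conditional flows. Their networks, however, are trained on straight lines from noise to the solution, and never see a solver.

This leaves the central question open. The ideal straight-line velocity reveals the solution in one evaluation. A guarantee that assumes an accurate velocity, such as Theorem D.6 of Li et al. (2026), therefore concerns a network that can already predict the answer. Iteration matters when the network is too weak to do so. Nothing in the loss then asks its steps to compose into a convergent algorithm, let alone an efficient one.

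In this paper, we prove that for a suitable multiscale block they compose into multigrid. The reason is that a weak form of the PDE, tested inside a window, is a direction in which the training solutions have zero conditional variance. A least-squares denoiser removes all error in such directions. Multilevel approximation theory shows that these directions, collected over all scales, control the whole error.

Our results are the following.

- **Linear systems** (Theorem 3.3). For uniformly well-posed first-order elliptic systems, the sampler converges to the exact discrete solution with linear work per digit. The data need only a finite second moment, and an excess loss of order $1/\log^2 n$ per window is tolerated.
- **Nonlinear equations** (Theorem 3.5). For periodic equations with a strongly monotone Lipschitz flux and nondegenerate data, the exact minimizer descends an energy that it was never given, and converges globally.
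- **Comparison with regression** (Section 4.3). For a fixed linear operator with Gaussian forcing, $O(\log n)$ examples give a solver of unlimited accuracy. On an explicit problem of this kind, no one-pass predictor using the same windows can beat a constant error.

## 2. Preliminaries

### 2.1. Classical and Neural PDE Solvers

Let $\mathbb T=(h\mathbb Z/\mathbb Z)^d$ with $h=2^{-J}$, $J\ge5$, and $n=h^{-d}$. For fields on $\mathbb T$, we write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and $\|x\|=n^{-1/2}|x|$ for the root-mean-square norm. Let $\partial_i$ be the forward difference quotient and $\nabla=(\partial_1,\dots,\partial_d)$.

A linear problem $P$ for a multichannel field $x=(x_j)$ is a list of equations

$$
(Ax)_r:=\sum_j a_{r0j}\,x_j+\sum_{i,j}\partial_i^{(r)}(a_{rij}\,x_j)=b_r\quad\text{on }\Omega_r\subseteq\mathbb T. \tag{1}
$$

Each equation uses either $\partial_i^{(r)}=\partial_i$ for all $i$, or $\partial_i^{(r)}=\partial_i^\top$ for all $i$. This choice is fixed, while the coefficients, the sets $\Omega_r$ and the forcing may be random. The coefficients are arbitrary fields bounded by a constant $\Lambda\ge1$. Both sides of Eq. (1) are set to zero off $\Omega_r$. Redundant equations are allowed, and $x^*$ denotes a solution.

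Let $d_\Omega$ be the max-norm distance to $\mathbb T\setminus\Omega$, with $d_{\mathbb T}=\infty$. For $\varphi$ supported in $\Omega$, put

$$
|\varphi|_1^2=|\varphi|^2+|\nabla\varphi|^2,\qquad |\varphi|_\Omega^2=|\varphi|_1^2+\sum_{p\in\Omega}\frac{\varphi(p)^2}{d_\Omega(p)^2}.
$$

Let $|f|_{-1}$ be the supremum of $\langle f,\varphi\rangle$ over $\varphi=(\varphi_r)$ with $\varphi_r$ supported in $\Omega_r$ and $\sum_r|\varphi_r|_{\Omega_r}^2\le1$. We call $P$ **well-posed** if it satisfies the elliptic estimate

$$
|x|\le\Lambda\,|Ax|_{-1}\qquad\text{for all }x. \tag{2}
$$

Section 4.1 verifies this for second-order equations. The constants $c,C>0$ depend only on $d$, $\Lambda$ and the numbers of channels and equations.

**Numerical methods** Our analysis uses several classical ideas: stable multilevel splittings (Bramble et al., 1990; Oswald, 1994), their version for unresolved domains (Kornhuber and Yserentant, 1994), corrections in the range of $A^\top$ (Cai et al., 2001), and randomized subspace correction (Griebel and Oswald, 2012). Owhadi (2017) derives multigrid from Bayesian inference with a prior built from the operator. All of these methods are constructed from the equation.

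**Neural solvers** Hsieh et al. (2019) obtain guarantees by modifying a given classical iteration, and Jiang et al. (2026) feed the residual to the network. Chen et al. (2026) note an analogy between a Flow Matching cascade and multigrid. We are not aware of an earlier proof that a generative training loss yields multigrid complexity.

### 2.2. Conditional Flow Matching

Let $\xi$ be independent standard Gaussian noise and $x_t=(1-t)\xi+tx^*$. The loss at time $t$ is $\mathbb E|v(x_t,t,P)-(x^*-\xi)|^2$. Set $\sigma=(1-t)/t$, and write the velocity through a denoiser as $v(x)=(D(x/t)-x)/(1-t)$. The loss becomes

$$
(1-t)^{-2}\,\mathbb E\,|D(x^*+\sigma\xi)-x^*|^2. \tag{3}
$$

On the time grid $\sigma_k=(1-\omega)^k$, the explicit Euler scheme in $t$, written for the rescaled state $y=x/t$, is exactly

$$
y_{k+1}=y_k+\omega\,(D(y_k)-y_k). \tag{4}
$$

We start at $t=1/2$ from an arbitrary state $y_0$, for example pure noise, and output $y_K$.

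Kamb and Ganguli (2025) identify the optimal local denoiser as a local posterior mean and describe the limit of its flow, assuming that the limit exists. We follow them in studying the optimum of a restricted class. Liu (2025) and Diaz Chao et al. (2026) argue that exact scores add little serial computation, and Liu (2025) shows that hand-designed fields can simulate any machine. Pan et al. (2025) find experimentally that supervised iteration explains the advantage of flows in control. Our fields are far from exact, and the loss alone selects them.

## 3. Method

We first define the block, then show what it learns on linear problems, and finally treat nonlinear equations.

### 3.1. A Multiscale Block

The block idealizes the FlowPDE pattern of modulation, token mixing, gating and a skip connection. It uses polynomial pooling (Gupta et al., 2021) and shifted windows (Liu et al., 2021).

**Windows** A *level* is a dyadic length $H\in\{h,2h,\dots,1/2\}$. For $z\in(H\mathbb Z/\mathbb Z)^d$, we call $z+[0,H)^d$ a *cell* and $B=z+[-H,H)^d$ a *window*, with label $(H,z)$. The windows of one level for which $z/H$ has a given parity vector tile $\mathbb T$. Such a tiling is a *layout*. There are $M=2^dJ$ layouts and $O(n)$ windows.

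**Features and conditions** The columns of the matrix $W_B$ are the fields

$$
\gamma\cdot\mathbf 1_Q\cdot(\text{a multi-affine monomial on }Q),
$$

placed in one channel. Here $Q$ runs over the $2^d$ cells of $B$, and $\gamma$ over the constant $1$ and the coefficient fields. The number $q$ of columns does not depend on $n$.

The condition $c_B$ lists the label of $B$, the Gram matrix $G_B=W_B^\top W_B$, the multi-affine moments of $b$ on the cells of $B$, and which of these cells lie in each $\Omega_r$. It also has a bounded number of entries.

**The block** For a layout $\lambda$, define

$$
D_\lambda(y)=y+\sum_{B\in\lambda}W_B\big(\Gamma(c_B,t)\,W_B^\top y+\beta(c_B,t)\big). \tag{5}
$$

The scale matrix $\Gamma$ and the shift $\beta$ are the trainable part, and may be any measurable functions. A fresh uniform layout is drawn for each training example and each Euler step. *Work* counts arithmetic operations and calls to $(\Gamma,\beta)$.

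The loss (3) splits over the windows of a layout. We call the block **$\eta$-accurate** if, at every time used, the loss on each window $B$, conditioned on $c_B$, almost surely exceeds its minimum by at most $\eta^2$. A block that minimizes Eq. (3) at these times is $0$-accurate.

### 3.2. Flow Matching as a Multigrid Solver

**Lemma 3.1** (What a window learns)**.** *Suppose $\mathbb E|x^*|^2<\infty$. An $\eta$-accurate block satisfies*

$$
D_\lambda(y)-y=\sum_{B\in\lambda}\big[(E_B-S_B)(y-x^*)+\rho_B\big]\qquad\text{for all }y, \tag{6}
$$

*where the matrices $S_B,E_B$ and the field $\rho_B$ are supported in $B$, and*

$$
0\preceq S_B\preceq I,\qquad \|E_B\|_{\rm op}\le\eta,\qquad \mathbb E|\rho_B|^2\le(q+\eta^2)\sigma^2.
$$

*Moreover, $S_Bw=w$ whenever $w=W_B\alpha$ and both $\alpha$ and $\langle w,x^*\rangle$ are functions of $c_B$.*

*Proof.* On the range of $G_B$, the map $U=W_BG_B^{-1/2}$ is an isometry. Since $c_B$ contains $G_B$, the increments allowed by Eq. (5) are exactly $U(\beta'-TU^\top y)$, where $T$ and $\beta'$ are functions of $c_B$. Put $z^*=U^\top x^*$. Up to an additive constant and the factor $(1-t)^{-2}$, the conditional loss on $B$ is

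$$
\ell(T,\beta')=\sigma^2\|I-T\|_F^2+\mathbb E\big[\,|\beta'-Tz^*|^2\mid c_B\big]. \tag{7}
$$

With $\Sigma=\operatorname{Cov}(z^*\mid c_B)$, the minimizer has

$$
T_*=\sigma^2(\Sigma+\sigma^2I)^{-1}. \tag{8}
$$

The minimum $\ell_*$ is at most $\ell(0,0)\le q\sigma^2$. Expanding the quadratic $\ell$ at its minimizer gives

$$
\sigma^2\|T-T_*\|_F^2\le\ell-\ell_*\le(1-t)^2\eta^2\le\sigma^2\eta^2.
$$

Set $S_B=UT_*U^\top$, $E_B=U(T_*-T)U^\top$ and $\rho_B=U(\beta'-Tz^*)$. This gives Eq. (6) and the three bounds. In the last claim, $U^\top w=G_B^{1/2}\alpha$ is a direction of zero conditional variance. It lies in $\ker\Sigma$, where $T_*$ is the identity. □

**Lemma 3.2** (The learned windows control the residual)**.** *Almost surely, every field $e$ satisfies*

$$
|Ae|_{-1}^2\le C\sum_B\langle e,S_Be\rangle,
$$

*where the sum runs over the windows of all levels.*

*Proof.* For a window $B$ with label $(H,z)$, consider the hat function $\prod_i(1-|p_i-z_i|/H)_+$. Let $\phi_{B,r}$ be this hat if equation $r$ uses $\partial^\top$, and its translate by $-h(1,\dots,1)$ if equation $r$ uses $\partial$. In both cases, $\phi_{B,r}$ and $(\partial_i^{(r)})^\top\phi_{B,r}$ are supported in $B$ and multi-affine on each cell.

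Call the hat *admissible* if every level-$H$ cell meeting its support lies in $\Omega_r$. This is decided by $c_B$. For an admissible hat, placed in component $r$, let $w_{B,r}=A^\top\phi_{B,r}$. Then $w_{B,r}=W_B\alpha$, with $\alpha$ depending only on $r$ and the label. Also $\langle w_{B,r},x^*\rangle=\langle\phi_{B,r},b_r\rangle$ is a linear function of the moments of $b$. Lemma 3.1 gives $S_Bw_{B,r}=w_{B,r}$, so

$$
|\langle e,w_{B,r}\rangle|\le|w_{B,r}|\,\langle e,S_Be\rangle^{1/2},\qquad |w_{B,r}|^2\le CH^{-2}(H/h)^d.
$$

By Lemma A.1, each test function has an expansion $\varphi_r=\sum_B\alpha_{B,r}\phi_{B,r}$ in admissible hats with $\sum_B\alpha_{B,r}^2H^{-2}(H/h)^d\le C|\varphi_r|_{\Omega_r}^2$. Now apply Cauchy–Schwarz to $\langle Ae,\varphi\rangle=\sum_{B,r}\alpha_{B,r}\langle e,w_{B,r}\rangle$. □

**Theorem 3.3** (Linear work per digit)**.** *Let $P$ have any distribution on well-posed problems (1) with $\mathbb E\|x^*\|^2<\infty$. Let the block be $\eta$-accurate with $\eta\le c/\log n$. Run Eq. (4) with $\omega=1/2$, from any $y_0$ independent of the layouts. Then $\epsilon_k=(\mathbb E\|y_k-x^*\|^2)^{1/2}$ satisfies*

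$$
\epsilon_K\le\Big(1-\frac c{\log n}\Big)^K(\epsilon_0+C). \tag{9}
$$

*For $\varepsilon\le1/2$, the error $\varepsilon(\epsilon_0+1)$ is reached in $O(\log n\log(1/\varepsilon))$ steps and $O(n\log(1/\varepsilon))$ expected work.*

*Proof.* Let $S_\lambda,E_\lambda,\rho_\lambda$ be the sums over $B\in\lambda$. These windows are disjoint, so $0\preceq S_\lambda\preceq I$, $\|E_\lambda\|_{\rm op}\le\eta$ and $\mathbb E\|\rho_\lambda\|^2\le C\sigma^2$. The error $e_k=y_k-x^*$ obeys

$$
e_{k+1}=(I-\omega S_\lambda)e_k+\omega E_\lambda e_k+\omega\rho_\lambda.
$$

We have $|(I-\omega S_\lambda)e|^2\le|e|^2-\omega\langle e,S_\lambda e\rangle$. Averaging over $\lambda$ and using Lemma 3.2,

$$
\mathbb E_\lambda|(I-\omega S_\lambda)e|^2\le|e|^2-\frac{c\,\omega}{M}|Ae|_{-1}^2. \tag{10}
$$

By Eq. (2), the right side is at most $(1-\omega c_0/M)|e|^2$ for a constant $c_0\le1$. Minkowski's inequality gives

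$$
\epsilon_{k+1}\le\Big(1-\frac{\omega c_0}{2M}+\omega\eta\Big)\epsilon_k+C\sigma_k. \tag{11}
$$

If $\eta\le c_0/(4M)$, the factor is at most $1-c_0/(8M)$. This number is at least $7/8$, while $\sigma_k=2^{-k}$, so summing the recursion gives Eq. (9). By Lemma A.2, $K$ steps take $O(n+Kn/\log n)$ expected work. □

The block need not be trained at extremely small noise. If its time input is frozen once $\sigma$ reaches $\sigma_{\min}$, Eq. (11) adds only $C\sigma_{\min}\log n$ to the error.

### 3.3. Nonlinear Equations

We now consider the periodic quasilinear equation

$$
\nabla^\top a(\theta_p,\nabla u)=b, \tag{12}
$$

where $b$ has mean zero and $\theta_p$ is a material parameter at node $p$. We assume

$$
|a(\theta,g)-a(\theta,g')|\le\Lambda|g-g'|,\qquad (a(\theta,g)-a(\theta,g'))\cdot(g-g')\ge\Lambda^{-1}|g-g'|^2.
$$

The nonlinearity need not be small or smooth, and $\theta$ may vary arbitrarily between nodes.

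The model predicts the gradient and the flux, $x^*=(g^*,f^*)=(\nabla u,a(\theta,\nabla u))$. They satisfy the linear equations $\partial_ig_j=\partial_jg_i$ and $\nabla^\top f=b$, which we take as the system (1) defining the block. We add one *pointwise layout*, in which $D(y)(p)$ is an arbitrary function of $(y(p),\theta_p,p,t)$, continuous in $y(p)$. The $M+1$ layouts are equally likely. The law $a$ is not supplied to the model.

Let $\mathcal K=\{(\nabla v,f):\nabla^\top f=0\}$, with orthogonal projection $\Pi_{\mathcal K}$.

**Assumption 3.4** (Nondegenerate data)**.** We have $\mathbb E|x^*|^2<\infty$, and $\operatorname{Cov}(x^*\mid b)\succeq\delta^2\Pi_{\mathcal K}$ almost surely for some $\delta\in(0,1/2]$.

Let $\mathcal G$ be the event that $\|x^*\|\le1/\delta$ and that, at every node, the conditional law $\mu_p$ of $g^*(p)$ given $\theta_p$ satisfies

$$
\mu_p\{g':|g'-g|\le s\}\ge\exp\!\big(-\delta^{-2}(1+|g|^2+\log(1/s))\big)\quad\text{for all }g\text{ and }0<s\le1. \tag{13}
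$$

Section 4.1 gives data for which $\delta=n^{-O(1)}$ works and $\mathcal G$ has probability at least $1-e^{-n}$.

**Theorem 3.5** (Global convergence for monotone equations)**.** *There is $\omega\in(0,1/2]$, depending only on $d$ and $\Lambda$, with the following property. Under Assumption 3.4, let the block minimize the loss at every time used. Let $y_0$ be independent of the layouts, with $\mathbb E\|y_0\|^2\le\delta^{-2}$. Then, for $\varepsilon\le1$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\|y_K-x^*\|^2\big]\le\varepsilon^2\qquad\text{whenever }K\ge C\log n\,\log\frac n{\delta\varepsilon}.
$$

*This accuracy takes $O(n\log(n/(\delta\varepsilon)))$ expected work.*

The proof is in Appendix A.3. Let $\mathcal M$ be the set of fields that satisfy $f=a(\theta_p,g)$ at every node. We show that the sampler descends the energy

$$
\Phi_\sigma(y)=\tfrac12\operatorname{dist}(y,\mathcal M)^2+\tfrac12\langle e,Se\rangle,\qquad e=y-x^*,\quad S=\sum_BS_B. \tag{14}
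$$

This is a converse to the energy-descent picture of FlowPDE. It is also a multilevel, learned relative of the distance minimization of Kirchdoerfer and Ortiz (2016). Although $\mathcal M$ is not convex, monotonicity prevents the pointwise and multiscale corrections from cancelling.

## 4. Consequences

### 4.1. Full Observation

**Second-order equations** Consider $\nabla^\top(a\nabla u)+a'\cdot\nabla u+a''u=b$ in $\Omega$, with $u=0$ off $\Omega$ and coefficients bounded by $\Lambda$. Write $\mathfrak a(u,\varphi)$ for its bilinear form. Let $\chi=\mathbf 1_{\mathbb T\setminus\Omega}$ and $\chi_i(p)=\chi(p)\chi(p+h\mathbf e_i)$, where $\mathbf e_i$ is a coordinate vector. We use three standard inequalities.

1. *Stability:* $|u|_1\le\Lambda\sup_\varphi\mathfrak a(u,\varphi)/|\varphi|_1$, for $u$ and $\varphi$ supported in $\Omega$.
2. *Hardy:* $|\varphi|_\Omega\le\Lambda|\varphi|_1$, for $\varphi$ supported in $\Omega$.
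3. *Extension:* every $v$ agrees off $\Omega$ with some $\tilde v$ such that $|\tilde v|_1\le\Lambda(|\chi v|+\sum_i|\chi_i\partial_iv|)$.

The last two concern only the geometry, and are trivial for $\Omega=\mathbb T$.

**Proposition 4.1.** *Under these conditions, $x=(u,g)$ with $g=\nabla u$ solves a system (1) that is well-posed with a constant depending only on $d$ and $\Lambda$.*

*Proof.* On $\Omega$, impose $\nabla^\top(ag)+a'\cdot g+a''u=b$. On $\mathbb T$, impose $\partial_iu=g_i$ and $\partial_ig_j=\partial_jg_i$, together with $w=0$ and $\nabla w=0$ for each $w\in\{\chi u,\chi_1g_1,\dots,\chi_dg_d\}$.

Take any $(u,g)$ and put $R=|A(u,g)|_{-1}$. The nonzero eigenvalues of $\nabla^\top\nabla$ are at least $1$. In Fourier variables, the equations on $\mathbb T$ therefore give a function $v$ with

$$
|g-\nabla v|+|u-v|+|\chi u|+\sum_i|\chi_ig_i|\le CR.
$$

Hence $|\tilde v|_1\le CR$. The function $v_0=v-\tilde v$ is supported in $\Omega$ and satisfies $|u-v_0|+|g-\nabla v_0|\le CR$. The equation on $\Omega$ and the Hardy inequality give $\mathfrak a(v_0,\varphi)\le CR|\varphi|_1$. Stability gives $|v_0|_1\le CR$, and so $|(u,g)|\le CR$. □

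Theorem 3.3 thus covers Darcy flow with discontinuous coefficients of bounded contrast. It also covers convection–diffusion and Helmholtz problems, with a rate that depends on their coefficient bounds and stability constant.

**Nonlinear materials** Let $a(\theta,g)=a_0(m,g-g^0)+f^0$, where $\theta=(m,g^0,f^0)$ and $a_0(m,0)=0$. The material field $m$ is arbitrary. Let the prestrain and prestress $(g^0,f^0)$ and the mean-zero load $b$ be centered Gaussian fields, with these two and $m$ independent. Assume that their covariance eigenvalues, on the mean-zero space in the case of $b$, lie between fixed powers of $n$.

Adding an element of $\mathcal K$ to $(g^0,f^0)$ adds the same element to $x^*$. Conditioning on $b$, $m$ and the $\mathcal K^\perp$ component of $(g^0,f^0)$ therefore gives Assumption 3.4. Given all of $\theta$, the map $b\mapsto u$ is a bijection of mean-zero fields, bi-Lipschitz with constants polynomial in $n$. Gaussian small-ball bounds then give Eq. (13) whenever the values $(g^0,f^0)(p)$ are polynomially bounded. So $\delta=n^{-O(1)}$ works, with $\mathbb P(\mathcal G)\ge1-e^{-n}$.

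### 4.2. Partial Observation

If the forcing or boundary data are partly hidden, we keep in Eq. (1) only the observed equations. The estimate (2) may then fail, and $x^*$ is random given $P$. The sampler still enforces everything that is observed.

**Corollary 4.2.** *In Theorem 3.3, drop well-posedness and let the block be a minimizer. Then*

$$
\sum_{k\ge0}n^{-1}\,\mathbb E|Ay_k-b|_{-1}^2\le C(\epsilon_0+1)^2\log n.
$$

*Proof.* Call the summands $r_k^2$. Eq. (10) does not use Eq. (2), so $\epsilon_{k+1}\le(\epsilon_k^2-cr_k^2/M)^{1/2}+C2^{-k}$. In particular $\epsilon_k\le\epsilon_0+C$. Square the recursion and sum over $k$. □

### 4.3. Model Analysis

**Finite training sets** Fix a well-posed operator $A$. Let $x^*$ be a centered Gaussian field with any covariance, and let $b=Ax^*$. In each window and at each time, take $\Gamma$ constant and $\beta$ linear in the moments of $b$. Train on $N$ independent pairs $(b,x^*)$, integrating the noise exactly. By Eq. (7), this is a ridge regression of bounded size in each window.

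**Corollary 4.3.** *If $N\ge C\log n$, then with probability at least $1-1/n$ over the training set, every empirical minimizer satisfies Eq. (9) on fresh problems, for all $K$.*

*Proof.* Let $\nu$ be the vector of moments of $b$ in a window. The empirical minimizer has the form (8), with $\Sigma$ replaced by the empirical second moment of the residual of $z^*$ after regression on $\nu$. Each $\langle w_{B,r},x^*\rangle$ is a linear function of $\nu$, so $S_Bw_{B,r}=w_{B,r}$ still holds. Hence so does Lemma 3.2.

The vector $(z^*,\nu)$ is Gaussian of bounded dimension. Outside an event of probability $Ce^{-cN}$, its covariance is at most twice its empirical second-moment matrix (Vershynin, 2018, Theorem 4.6.1). A union bound covers all $O(n)$ windows. On this event $\mathbb E|\rho_B|^2\le2q\sigma^2$ for every $\sigma$, since the empirical loss (7) is at most $q\sigma^2$. The proof of Theorem 3.3 now applies with $E_B=0$. □

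**Regression from the same windows** Call $\hat u$ a *one-pass predictor* if $\hat u(p)$ is a measurable function of the conditions $c_B$ of all windows, at all levels, that contain $p$.

**Proposition 4.4.** *Consider $\nabla^\top\nabla u+u=b$ on $\mathbb T$, where $b$ depends only on the first coordinate and has independent $\mathcal N(0,1/h)$ values. Then $\mathbb E\|(u,\nabla u)\|^2\le C$, and every one-pass predictor has $\mathbb E\|\hat u-u\|^2\ge c$.*

*Proof.* We have $u(p)=h\sum_s\mathsf G(p_1-s)b(s)$. The one-dimensional Green's function $\mathsf G$ has mean $1$, and on $[0,1]$ it is proportional to $\cosh(k(s-\frac12))$ for some $0<k\le1$. Thus $\frac12\le\mathsf G\le2$ and $|\partial\mathsf G|\le C$, which gives the first claim.

By Gaussian conditioning, the least mean-square error at $p$ is the squared distance, in the norm $(h\sum_s|\cdot|^2)^{1/2}$, from $\mathsf G(p_1-\cdot)$ to the span of the observed moment weights. Choose a dyadic interval of length $1/8$ at distance more than $1/4$ from $p_1$. Windows that contain $p$ and have $H\le1/8$ miss it. So every function in the span is affine on this interval. There the second differences of $\mathsf G$ with step $1/32$ are at least $\frac12\cdot32^{-2}$, while those of an affine function vanish. The distance is therefore at least $c$. □

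By Proposition 4.1 and Corollary 4.3, Flow Matching solves this problem to any accuracy from $O(\log n)$ examples.

## 5. Conclusion

We showed that the straight-line Flow Matching loss can select a classical algorithm. For the block studied here, each window learns the local weak form of the equation from solutions alone, and Euler sampling assembles these corrections into multigrid. This gives linear work per digit for well-posed linear elliptic systems, and global convergence for periodic monotone equations with nondegenerate data. It also identifies a benefit of generative training that persists when the target is a single point: the model only has to learn how to correct a candidate, and the sampler supplies the remaining computation.

## References

J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.

A. Brandt. Multi-level adaptive solutions to boundary-value problems. *Math. Comp.*, 1977.

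Z. Cai, T. A. Manteuffel, S. F. McCormick, and J. Ruge. First-order system LL\* (FOSLL\*): Scalar elliptic partial differential equations. *SIAM J. Numer. Anal.*, 2001.

S. Chen, J. Liu, H. Tang, and S. Li. Multi-fidelity flow matching: Cascaded refinement of PDE solutions. *arXiv:2605.16118*, 2026.

J. Diaz Chao, K. Preechakul, Y. Liu, and Y. Bai. The seriality gap in video diffusion models. *arXiv:2607.13031*, 2026.

M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra Appl.*, 2012.

G. Gupta, X. Xiao, and P. Bogdan. Multiwavelet-based operator learning for differential equations. *NeurIPS*, 2021.

J.-T. Hsieh, S. Zhao, S. Eismann, L. Mirabella, and S. Ermon. Learning neural PDE solvers with convergence guarantees. *ICLR*, 2019.

H. Jiang, L. Wang, P.-C. Chen, M. S. Kwak, S. Kim, B. Bell, and J. J. Park. Error-conditioned neural solvers. *arXiv:2606.27354*, 2026.

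M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. *ICML*, 2025.

T. Kirchdoerfer and M. Ortiz. Data-driven computational mechanics. *Comput. Methods Appl. Mech. Engrg.*, 2016.

R. Kornhuber and H. Yserentant. Multilevel methods for elliptic problems on domains not resolved by the coarse grid. *Contemp. Math.* 180, 1994.

T. Li, T. Huang, H. Zhou, Y. Ma, M. Guo, H. Wu, C. Gan, M. Long, and W. Matusik. FlowPDE: Understanding and justifying flow matching in PDE solving. *AI4Physics Workshop at ICML*, 2026.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

Y. Liu. Perfect diffusion is TC⁰ – bad diffusion is Turing-complete. *arXiv:2507.12469*, 2025.

Z. Liu et al. Swin Transformer: Hierarchical vision transformer using shifted windows. *ICCV*, 2021.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

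P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.

H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review*, 2017.

C. Pan et al. Much ado about noising: Dispelling the myths of generative robotic control. *arXiv:2512.01809*, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A. Proofs

### A.1. Multilevel Expansion and Work

The first lemma is a form of the classical multilevel splitting cited in Section 2.1.

**Lemma A.1.** *Fix either family of hats from Lemma 3.2. Every $\varphi$ supported in $\Omega$ is a sum $\sum_B\alpha_B\phi_B$ of hats admissible for $\Omega$, with*

$$
\sum_B\alpha_B^2H^{-2}(H/h)^d\le C|\varphi|_\Omega^2.
$$

*Proof.* Define $I_H\varphi=\sum_B(h/H)^d\langle\varphi,\phi_B\rangle\phi_B$, summed over level $H$. This matrix is symmetric and nonnegative with row sums $1$, so its norm is at most $1$. Lifted to $h\mathbb Z^d$, it has range $O(H)$ and reproduces affine functions. Applying the discrete Poincaré inequality twice on a box around each cell gives $|\varphi-I_H\varphi|\le CH^2|\nabla^2\varphi|$.

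Let $\varphi_s$ be the component of $\varphi$ in the eigenspace of $\nabla^\top\nabla$ with eigenvalue $s$. Use the last bound on the part with $s\le H^{-2}$, and the norm bound on the rest. This gives

$$
\sum_HH^{-2}|\varphi-I_H\varphi|^2\le C\sum_s|\varphi_s|^2\sum_HH^{-2}\min(1,H^4s^2)\le C|\nabla\varphi|^2.
$$

Let $I_H'$ omit the inadmissible hats. The difference $I_H-I_H'$ has norm at most $1$ and reads $\varphi$ only where $d_\Omega\le2H$. Hence

$$
\sum_HH^{-2}|(I_H-I'_H)\varphi|^2\le\sum_{p\in\Omega}\varphi(p)^2\sum_{H\ge d_\Omega(p)/2}H^{-2}\le C|\varphi|_\Omega^2.
$$

We have $I_h'\varphi=\varphi$. Put $I_1'=0$ and $\psi_H=(I_H'-I_{2H}')\varphi$. Then $\varphi=\sum_H\psi_H$ and $\sum_HH^{-2}|\psi_H|^2\le C|\varphi|_\Omega^2$.

An admissible hat of level $2H$ is a combination of level-$H$ hats with smaller supports, and these are admissible too. So $\psi_H$ is a combination of admissible level-$H$ hats. With $R=H/h$, the one-dimensional Gram matrix of the hats is the periodization of a tridiagonal matrix with diagonal $(2R^2+1)/(3R)$ and off-diagonal $(R^2-1)/(6R)$. Its eigenvalues are at least $R/3$. The coefficients of $\psi_H$ therefore satisfy $R^d\sum_B\alpha_B^2\le3^d|\psi_H|^2$. □

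**Lemma A.2.** *Running $K$ steps of Eq. (4) takes $O(n+Kn/\log n)$ expected work, with or without the pointwise layout.*

*Proof.* Let $V_H$ collect the feature columns of all level-$H$ cells. Then $V_{2H}=V_HR_H$ for a refinement matrix $R_H$ that acts cell by cell, and $V_H^\top V_H$ is block diagonal. All conditions and initial moments can thus be computed from fine to coarse in $O(n)$ work.

Store the state as $y=y_0+\sum_HV_H\pi_H$, and maintain

$$
m_H=V_H^\top\Big(y-\sum_{H'>H}V_{H'}\pi_{H'}\Big).
$$

A step at level $H$ has three parts.

1. For $H'=1/4,1/8,\dots,H$ in turn (none if $H=1/2$), add $\pi=R_{H'}\pi_{2H'}$ to $\pi_{H'}$, add $V_{H'}^\top V_{H'}\pi$ to $m_{H'}$, and reset $\pi_{2H'}$ to zero. Now $m_H=V_H^\top y$.
2. Evaluate the windows from $m_H$. Their total increment has the form $V_H\pi$. Add $\pi$ to $\pi_H$ and $V_H^\top V_H\pi$ to $m_H$.
3. Recompute the coarser moments by $m_{2H'}=R_{H'}^\top m_{H'}$.

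The stored identities are preserved, and no finer level is touched. The step costs $O(H^{-d})$, whose average over the levels is $O(n/J)$. A pointwise step rebuilds everything in $O(n)$ work and has probability $1/(M+1)$. Reading out $y_K$ costs $O(n)$. □

### A.2. The Learned Energy

For the rest of the appendix, we work under the hypotheses of Theorem 3.5 and on the event $\mathcal G$. Put $\sigma_*=c_*\delta^2/n^2$, with $c_*$ a small constant.

**Lemma A.3.** *The matrix $S=\sum_BS_B$ decreases as $\sigma$ decreases. For $\sigma\le\sigma_*$,*

$$
c\,(I-\Pi_{\mathcal K})\preceq S\preceq CI,\qquad \|\Pi_{\mathcal K}S\|_{\rm op}\le Cn\sigma/\delta.
$$

*Proof.* Monotonicity follows from Eq. (8).

*Lower bound.* In Fourier variables, $|(I-\Pi_{\mathcal K})e|^2\le C|Ae|_{-1}^2+|\bar g|^2$, where $\bar g$ is the constant part of the gradient channels of $e$. Lemma 3.2 controls the first term. For the second, take a window of level $1/2$, which is all of $\mathbb T$. Since $g^*$ has mean zero, Lemma 3.1 shows that its $S_B$ fixes the constant fields in the gradient channels. So $|\bar g|^2\le\langle e,S_Be\rangle$.

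*Range.* Here $U$ is deterministic and $c_B$ is a function of $b$. Assumption 3.4 gives $\Sigma\succeq\delta^2U^\top\Pi_{\mathcal K}U$. As $T_*\Sigma T_*\preceq\sigma^2I$, we get

$$
\|\Pi_{\mathcal K}S_B\|_{\rm op}\le\sigma/\delta. \tag{15}
$$

Summing over the $O(n)$ windows proves the last claim.

*Upper bound.* The two coarsest levels contribute at most $2^{d+1}I$. Let $B$ have level $H\le1/8$, and let $w$ be a unit vector that is constant on $B$ and zero elsewhere. It agrees on $B$ with some $l\in\mathcal K$ with $|l|\le C\sqrt n$: take a constant flux, and the gradient of a linear function multiplied by a cutoff. By Eq. (15), $|S_Bw|=|S_Bl|\le C\sqrt n\,\sigma/\delta$.

Let $\Pi_B^0$ project onto the fields on $B$ that are multi-affine on each cell and have mean zero. It follows that

$$
\langle e,S_Be\rangle\le|\Pi_B^0e|^2+C\sqrt n\,(\sigma/\delta)|e|^2.
$$

The last terms sum to at most $C|e|^2$. It remains to bound $\sum_B|\Pi^0_Be|^2$.

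The ranges of the $V_H$ are nested. Decompose $e=\sum_{H'}e_{H'}$ orthogonally, with $e_{H'}$ in the range of $V_{H'}$ and orthogonal to all coarser ranges. For a window of level $H>H'$ we have $\Pi_B^0e_{H'}=0$. For $H\le H'$,

$$
\sum_{B\text{ of level }H}|\Pi_B^0e_{H'}|^2\le C\,\frac H{H'}\,|e_{H'}|^2.
$$

Indeed, on each $H'$-cell, both $e_{H'}$ and $H'$ times its slope are bounded by $C$ times its root mean square there. A window inside the cell sees only the oscillation, which gains a factor $(H/H')^2$. The other windows cover a fraction $O(H/H')$ of the cell. Minkowski's inequality and Young's convolution inequality over the levels now give $\sum_B|\Pi_B^0e|^2\le C|e|^2$. □

We next use the coordinates of Minty (1962), $x^\pm=(g\pm f)/\sqrt2$. Strong monotonicity and the Lipschitz bound give a constant $\kappa\in[1/2,1)$ such that any two points $m,m'$ of the graph of $a(\theta_p,\cdot)$ satisfy

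$$
|(m-m')^-|\le\kappa\,|(m-m')^+|. \tag{16}
$$

Every value of $m^+$ occurs, because $g\mapsto g+a(\theta_p,g)$ is onto. In contrast, gradients are orthogonal to divergence-free fields, so

$$
|l^+|=|l^-|\qquad\text{for }l\in\mathcal K\cup\mathcal K^\perp. \tag{17}
$$

In the pointwise layout, the minimizer is the posterior mean of $x^*(p)$ given $y(p)$ and $\theta_p$. Let $m$ have this posterior law, which lives on the graph, and let $\mathbb E_p$ be its expectation. Let $d_p$ be the distance from $y(p)$ to the graph, and put

$$
\zeta=y(p)-m,\qquad \bar\zeta(p)=\mathbb E_p\zeta,\qquad \Delta_p^2=\mathbb E_p|\zeta|^2-d_p^2.
$$

The pointwise increment is $D(y)-y=-\bar\zeta$. It may average several distant points of the graph. The next lemma shows that it nevertheless behaves like a normal vector.

**Lemma A.4.** *For every $y$ and every $\sigma\le1$, with $e=y-x^*$,*

$$
|\bar\zeta(p)^+|^2\le\kappa|\bar\zeta(p)^-|^2+C\Delta_p^2,\qquad d_p^2\le C|\bar\zeta(p)|^2+C\Delta_p^2, \tag{18}
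$$

$$
\Delta_p^2\le C\sigma\delta^{-2}\big(1+|x^*(p)|^2+|e(p)|^2\big),\qquad |\bar\zeta(p)|\le|e(p)|+C\delta^{-1}(1+|x^*(p)|). \tag{19}
$$

*Proof.* Suppose that $|\zeta^+|>\kappa|\zeta^-|$. Move $m$ along the graph so that $m^+$ changes by $\tau\zeta^+$, with $\tau\ge0$. By Eq. (16),

$$
d_p^2\le(1-\tau)^2|\zeta^+|^2+(|\zeta^-|+\kappa\tau|\zeta^+|)^2.
$$

The minimum over $\tau$ is $|\zeta|^2-(|\zeta^+|-\kappa|\zeta^-|)^2/(1+\kappa^2)$. So in all cases

$$
|\zeta^+|\le\kappa|\zeta^-|+\sqrt{2(|\zeta|^2-d_p^2)}.
$$

By convexity of the square, $\mathbb E_p|\zeta^+|^2\le\kappa\,\mathbb E_p|\zeta^-|^2+2\Delta_p^2/(1-\kappa)$.

Let $v^\pm$ be the total variance of $\zeta^\pm$. Eq. (16), applied to two independent posterior draws, gives $v^-\le\kappa^2v^+$. Hence

$$
|\bar\zeta(p)^+|^2+(1-\kappa^3)v^+\le\kappa|\bar\zeta(p)^-|^2+C\Delta_p^2.
$$

Since $d_p^2\le\mathbb E_p|\zeta|^2\le|\bar\zeta(p)|^2+2v^+$, both parts of Eq. (18) follow.

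Let $Z$ be the prior expectation of $\exp(-|\zeta|^2/2\sigma^2)$. The relative entropy of the posterior with respect to the prior is nonnegative, so $\mathbb E_p|\zeta|^2\le-2\sigma^2\log Z$. For a graph point $m_0=(g_0,f_0)$, bound $Z$ from below using Eq. (13) on the ball of radius $\sigma$ about $g_0$. This yields

$$
\mathbb E_p|\zeta|^2\le(|y(p)-m_0|+C\sigma)^2+2\sigma^2\delta^{-2}\big(1+|g_0|^2+\log(1/\sigma)\big).
$$

For a nearest point $m_0$, we have $d_p\le|e(p)|$ and $|g_0|\le|x^*(p)|+2|e(p)|$, which gives the first part of Eq. (19). The choice $m_0=x^*(p)$ gives the second. □

**Lemma A.5** (No spurious equilibria)**.** *Let $\sigma\le\sigma_*$, $F=\bar\zeta+Se$ and $\Delta^2=\sum_p\Delta_p^2$. Then, for every $y$,*

$$
c|e|^2\le\Phi_\sigma(y)\le C|e|^2,\qquad \Phi_\sigma(y)\le C(|F|^2+\Delta^2).
$$

*Proof.* Write $\Phi=\Phi_\sigma(y)$. The bound $\Phi\le C|e|^2$ follows from $x^*\in\mathcal M$ and Lemma A.3. Let $m\in\mathcal M$ be nearest to $y$, and let $l=\Pi_{\mathcal K}e$. Lemma A.3 gives $|m-x^*-l|\le C\sqrt\Phi$. Apply Eq. (16) to $m-x^*$ and Eq. (17) to $l$. We get $(1-\kappa)|l^+|\le C\sqrt\Phi$, and hence $|e|\le C\sqrt\Phi$.

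Now let $w=(I-\Pi_{\mathcal K})Se$ and $F'=\bar\zeta+w$. By Eqs. (17) and (18),

$$
|\bar\zeta^-|\le|w^-|+|F'|=|w^+|+|F'|\le|\bar\zeta^+|+2|F'|\le\sqrt\kappa\,|\bar\zeta^-|+C\Delta+2|F'|.
$$

Thus $|\bar\zeta|+|w|\le C(|F'|+\Delta)$.

We also have $\operatorname{dist}(y,\mathcal M)^2\le C(|\bar\zeta|^2+\Delta^2)$ and $\langle e,Se\rangle\le C\sqrt\Phi\,|Se|$. Therefore

$$
\Phi\le C(|\bar\zeta|^2+|Se|^2+\Delta^2)\le C(|F|^2+\Delta^2+|\Pi_{\mathcal K}Se|^2).
$$

By Lemma A.3, the last term is at most $C(n\sigma/\delta)^2\Phi$. It is absorbed on the left when $c_*$ is small. □

### A.3. Proof of Theorem 3.5

**Large noise** For any constant $\omega$, we reach $\sigma_{k_0}\le\sigma_*$ after $k_0=O(\log(n/\delta))$ steps. By Lemma 3.1 and Eq. (19), every step satisfies

$$
\|e_{k+1}\|\le2\|e_k\|+C\delta^{-2}+\|\rho_\lambda\|,
$$

with $\rho_\lambda=0$ for the pointwise layout. Hence $\mathbb E[\mathbf 1_{\mathcal G}\|e_{k_0}\|^2]\le(n/\delta)^{O(1)}$.

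**Small noise** Let $\sigma\le\sigma_*$. For any field $v$, the squared distance from $y(p)+v(p)$ to the graph is at most $\mathbb E_p|\zeta+v(p)|^2$. Together with $S\preceq CI$, this gives

$$
\Phi_\sigma(y+v)\le\Phi_\sigma(y)+\tfrac12\Delta^2+\langle F,v\rangle+C|v|^2.
$$

The possible steps are $v=-\omega\bar\zeta$ and $v=\omega(\rho_\lambda-S_\lambda e)$. Their sum is $\omega(\sum_\lambda\rho_\lambda-F)$. Moreover,

$$
|\bar\zeta|^2+\sum_\lambda|S_\lambda e|^2\le2\Phi_\sigma(y)+\Delta^2,\qquad \Big\langle F,\sum_\lambda\rho_\lambda\Big\rangle\le\tfrac12|F|^2+\tfrac M2\sum_\lambda|\rho_\lambda|^2.
$$

Averaging over the $M'=M+1$ layouts, we obtain

$$
\mathbb E_\lambda\Phi_\sigma(y+v)\le\Big(1+\frac{C\omega^2}{M'}\Big)\Phi_\sigma(y)-\frac{\omega}{2M'}|F|^2+C\Delta^2+C\sum_B|\rho_B|^2.
$$

By Lemma A.5, we can fix a small constant $\omega$ so that, for some constant $c_1\le\omega/2$, the right side is at most

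$$
(1-2c_1/M')\,\Phi_\sigma(y)+C\Delta^2+C\sum_B|\rho_B|^2.
$$

Eq. (19) and Lemma A.5 give $\Delta^2\le C\sigma\delta^{-2}\Phi_\sigma(y)+Cn\sigma\delta^{-4}$. After decreasing $c_*$, the first of these terms contributes at most $(c_1/M')\Phi_\sigma(y)$. Also $\sum_B\mathbb E|\rho_B|^2\le Cn\sigma^2$, and $\Phi_{\sigma_{k+1}}\le\Phi_{\sigma_k}$ by Lemma A.3.

The numbers $\mathcal E_k=n^{-1}\mathbb E[\mathbf 1_{\mathcal G}\Phi_{\sigma_k}(y_k)]$ therefore satisfy

$$
\mathcal E_{k+1}\le(1-c_1/M')\,\mathcal E_k+C\delta^{-4}(1-\omega)^k,\qquad k\ge k_0.
$$

Since $c_1/M'\le\omega/2$, summation gives $\mathcal E_K\le(n/\delta)^C(1-c_1/M')^{K-k_0}$. Lemma A.5 converts this into the stated error bound, and Lemma A.2 gives the work. □

## B. Limitations

The block is an idealization of FlowPDE. It uses a uniform grid, fixed pooling and one random layout per step, and its window maps are affine in the state. For second-order equations it predicts gradients or fluxes as channels. We prove nothing about deep attention networks or their training dynamics, and we report no experiments. Outside Corollary 4.3, the conditioning functions are unrestricted and each call counts as one unit of work.

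Accuracy is required of every window and almost every condition, which is stronger than a small average excess loss. The nonlinear theorem assumes periodicity, nondegenerate data and exact minimization. Corollary 4.2 shows that the residual of the observed equations vanishes, but not that samples follow the posterior. Finally, Proposition 4.4 concerns one-pass predictors. A deep regression network could represent the unrolled solver, and our result is that the one-step Flow Matching loss finds it.
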